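# The Limits of Tightening PAC Bounds Using Probabilistic Verification Results

Claude

*Autonomous unpublished manuscript*

## Abstract

Verifying that a neural network has zero loss on a region of known probability mass can tighten its Probably Approximately Correct (PAC) bound. Walker and Lomuscio, who proposed this approach, asked how it extends to probabilistic certificates, which only bound the average loss on each region by some $\eta$. The obstacle is overlap: the union of the certified regions can have an average loss far above $\eta$.

We determine the worst case for $n$ Euclidean balls in dimension $d$, up to absolute constants and simultaneously in $n$, $d$ and $\eta$. For congruent balls in high dimension we find the exact threshold. When $n=\eta^{-1}\exp(\theta\sqrt{\log(1/\eta)})$, the largest possible average loss on the union tends to $1-e^{-\theta^2/8}$. These results give a PAC bound from probabilistic certificates, together with a matching lower bound.

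## 1 Introduction

A test set certifies a network slowly, since the margin of a PAC bound decays like $1/\sqrt m$ in the number of test points. Walker and Lomuscio [1] propose to supplement testing with verification. If the loss vanishes on a region $\Delta$ of probability $p_\Delta$, then only the remaining mass $1-p_\Delta$ can contribute to the error.

Probabilistic verifiers certify larger regions than exact ones, at the price of tolerating failures on a fraction $\eta$ of each [2]. Incorporating their output is left as an open direction in [1]. One might hope that a union of such regions also fails on about an $\eta$ fraction. However, the regions may share their correct parts and have disjoint incorrect parts.

We call the largest possible average loss on a union of $n$ certified Euclidean balls the *leakage*, written $L_d(n,\eta)$. The mass that can be treated as verified is then $p_\Delta(1-L_d(n,\eta))$. We prove that, with absolute implied constants,

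$$L_d(n,\eta)\asymp\min\Big\{1,\ n\eta,\ \sigma\log^2\Big(e+\frac{n\eta}{\sigma}\Big),\ d\,\eta^{\frac2{d+1}}\Big\},\qquad \sigma=\frac{\eta^{2/(d+1)}}{\min\{d,\log(e/\eta)\}}.$$

The second term is the union bound. The third shows that the union bound is pessimistic in every dimension: at $n=1/\eta$, where it becomes vacuous, the leakage is $O((\log\log n)^2/\log n)$. Our constructions show that this advantage is limited. In high dimension, $\eta^{-1-o(1)}$ valid certificates can cover a region on which the network is almost always wrong.

Related work follows below, and Section 2 fixes notation. Section 3 proves the formula, locates the exact threshold and derives the optimal PAC bound. Section 4 concludes. Classical inequalities and estimates for spherical caps are in the Appendix.

### 1.1 Related Work

Robustness to random perturbations is studied in [2, 3, 4]. Global guarantees have been obtained by averaging local robustness measures over random centres [5, 6]. The framework of [1] instead needs the error on the union of the regions, with each input counted once.

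With no limit on the number of balls, this quantity appears in harmonic analysis under the name of Solyanik estimates [7]. For fixed $d$ and $\eta\to0$, Hagelstein and Parissis [8] proved an upper bound of order $\eta^{1/(d+1)}$. They gave a lower bound of order $\eta^{2/(d+1)}$ and conjectured that it is sharp. Mukherjee [9] recently proved their conjecture, which is the closest result to ours.

That asymptotic statement does not address the parameters of verification, where $\eta^{2/(d+1)}$ is close to one and the number of certificates is decisive. Our formula contains it as the case $n\to\infty$, and shows that its optimal constant is of order $d$. To our knowledge, this dependence on $d$, the dependence on $n$ and the threshold profile are new.

Our proofs borrow several ideas. The upper bound uses a packing argument in the spirit of Dudley's approximation of convex bodies [10]. The example is a curved, finite version of the slab in [8], with directions chosen at random as in Nazarov's polytopes [11]. The threshold uses rearrangement with a power kernel, as in the Hardy–Littlewood–Sobolev inequality [12].

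## 2 Preliminaries

### 2.1 PAC Bounds

Fix a network and a loss with values in $[0,1]$. Let $R$ be the true error under a distribution $\mathcal D$, and let $\hat R$ be the average loss on $m$ independent test points. The multiplicative Chernoff bound states that

$$\mathbb P(\hat R\le R-s)\le\exp\big(-ms^2/(2R)\big),\qquad s>0.\tag{1}$$

We use (1) in place of Theorem 2 of [1]. The margin there is asymptotic to $\sqrt{\log(1/\delta)/(2m(1+p_\Delta))}$. By the central limit theorem, this is too small for a Bernoulli$(1/2)$ loss when $0<p_\Delta\le1/2$ and $\delta$ is small.

### 2.2 Verification

Inputs lie in $\mathbb R^d$ with $d\ge2$. We write $\|\cdot\|$ for the Euclidean norm, $|\cdot|$ for volume and $\mathbb B$ for the unit ball. All balls are closed.

Let $f(x)\in[0,1]$ be the expected loss at the input $x$. For $0<\eta\le1/2$, a ball $B$ is *$\eta$-certified* if $\int_Bf\le\eta|B|$. For the 0–1 loss and a label that is constant on $B$, this says that a uniform perturbation of the centre is misclassified with probability at most $\eta$.

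### 2.3 Notation

The constants $c$ and $C$, and those implied by $\lesssim$ and $\asymp$, are positive and absolute. Let $\mu$ be the uniform probability measure on the unit sphere, and define

$$G(t)=\mu\{u:u_1\ge t\},\qquad \beta(t)=-\frac{G'(t)}{G(t)},\qquad \psi(q)=\frac{q^{2/(d-1)}}{\min\{d,\log(e/q)\}}.$$

Each $q\in(0,1/2]$ equals $G(t)$ for a unique $t\in[0,1)$. The function $\psi$, with $\psi(0)=0$, is increasing on $[0,1]$. It satisfies $\psi(xq)\le x^{2/(d-1)}\psi(q)$ for $0\le x\le1$. Lemma 6 in the Appendix relates these three functions.

## 3 Conditioning PAC Bounds on Probabilistic Verification Results

After formalising the problem, we determine the leakage in Theorem 3 and its threshold in Theorem 4. Theorem 5 converts the leakage into an optimal PAC bound.

### 3.1 Problem Formalisation

Let $\Delta$ be a union of at most $n$ $\eta$-certified balls $B_j=B(c_j,r_j)$. Define

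$$L_d(n,\eta)=\sup\frac1{|\Delta|}\int_\Delta f,$$

where the supremum runs over all measurable $f:\mathbb R^d\to[0,1]$ and all such families. Write $L_d^{\rm eq}(n,\eta)$ when the radii are required to be equal. Throughout,

$$\Lambda=\log\frac e\eta,\quad k=\min\{d,\Lambda\},\quad \tau=\eta^{\frac2{d+1}},\quad \sigma=\frac\tau k,\quad A=\log\Big(e+\frac{n\eta}\sigma\Big).$$

Since $(d-1)/(d+1)\ge1/3$, we have

$$0.6\le\frac{e^{(\Lambda-1)/3}}{\Lambda}\le\frac\sigma\eta=\frac{\eta^{-(d-1)/(d+1)}}{k}.\tag{2}$$

### 3.2 Determining the Leakage

For the upper bound we delete the balls one at a time. Each deletion uncovers the *private part* of a ball, meaning the points that lie in no other remaining ball. The first lemma shows that a large private part $P$ forces a much larger set $Z$ inside a slightly shrunken ball. The sets $Z$ belonging to different balls will be disjoint.

**Lemma 1.** *Let $a\ge1$ and $\lambda=a/(a+1)$. Let $P\subseteq\mathbb B$ and $Z\subseteq\lambda\mathbb B$ be Borel sets. Suppose that $Z$ contains every $z\in\lambda\mathbb B$ for which $\|z\|+\|z-x\|\le1$ for some $x\in P$. If $q=|Z|/|\lambda\mathbb B|$, then*

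$$|P|/|\mathbb B|\lesssim a\,q\,\psi(q).$$

*Proof.* The claim is trivial for $q>1/4$. If $q=0$, then $P$ lies in the unit sphere. So let $0<q\le1/4$.

For $y>0$ put $s=e^{-y/d}$ and $\Sigma_y=\{u:\|u\|=1,\ su\in P\}$. Then

$$|P|/|\mathbb B|=\int_0^\infty e^{-y}\mu(\Sigma_y)\,dy.$$

Let $\rho=\sqrt{2y/(ad)}$, and let $v$ be a unit vector at angle $\phi<\rho$ from some $u\in\Sigma_y$. Since $y/d\le(1-s)/s$,

$$1-s\cos\phi\le1-s+s\rho^2/2\le(1-s)/\lambda.$$

For $0\le\xi\le\lambda\sqrt s$ it follows that

$$2\xi(1-s\cos\phi)\le2\sqrt s\,(1-s)\le1-s^2.$$

This rearranges to $\|\xi v-su\|\le1-\xi$, so $\xi v\in Z$. Comparing volumes, the $\rho$-neighbourhood of $\Sigma_y$ has measure at most $qe^{y/2}$.

Put $y_0=\min\{d,\log(1/q)\}$. For $y\le y_0$ we have $qe^{y/2}\le\sqrt q\le1/2$ and $\psi(qe^{y/2})\lesssim\psi(q)$. Lemma 6(c) gives

$$\mu(\Sigma_y)\le qe^{y/2}\exp\Big(-c\sqrt{y/(a\psi(q))}\Big).$$

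Hence the range $y\le y_0$ contributes at most $Caq\psi(q)$ to the integral.

The range $y>y_0$ contributes at most $2qe^{-y_0/2}\lesssim q/\min\{d,\log(e/q)\}$. If $q\ge4^{-d}$, this is at most $Cq\psi(q)$. If $q<4^{-d}$, then $y_0=d$ and the range contributes nothing, because a point of $P$ with norm below $1/e$ would force $\frac14\mathbb B\subseteq Z$. ∎

The second lemma is the example behind all our lower bounds. The network is correct on a single ball, from which the certified balls protrude slightly in different directions.

**Lemma 2.** *Let $q=G(t)\in(0,1/2]$ and $\beta=\beta(t)$. Let $\alpha,w>0$ satisfy $\alpha t\le1/2$ and $4\alpha d\le\beta$. Let $f$ be the indicator of $F=\{x:\|x\|>e^{-w/d}\}$. For every $N$ there are $N$ congruent balls such that the average of $f$ on their union is at least $(1-e^{-Nq})(1-e^{-w})$, while its average on each ball is at most*

$$\frac{2q}{(1-\alpha t)^d}\Big(w\,e^{\beta\sinh(w/d)/\alpha}+\frac{4\alpha d}{\beta}\Big).\tag{3}$$

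*Proof.* Take $B_j=B(\alpha u_j,r)$, where the $u_j$ are unit vectors and $r^2=1+\alpha^2-2\alpha t\ge(1-\alpha t)^2$. A point $su$ with $\|u\|=1$ lies in $B_j$ exactly when

$$\langle u,u_j\rangle\ge z(s):=\frac{s^2-1+2\alpha t}{2\alpha s}.$$

Here $z(1)=t$ and $z'\ge1/(2\alpha)$. Also $z(e^{-y/d})\ge t-\sinh(y/d)/\alpha$ for $y\ge0$. Integrating separately inside and outside $\mathbb B$, Lemma 6(b) gives

$$\frac{|B_j\cap F|}{|\mathbb B|}\le2qw\,e^{\beta\sinh(w/d)/\alpha}+2qd\int_0^\infty e^{(d-\beta/(2\alpha))x}\,dx.$$

The integral is at most $4\alpha/\beta$. Dividing by $r^d$ proves (3).

Now draw the $u_j$ independently from $\mu$. Since $z(s)\le t$ for $s\le1$, each point of $F\cap\mathbb B$ is covered with probability at least $1-e^{-Nq}$. Some choice therefore has $|\Delta\cap F|\ge X|\mathbb B|$, where $X=(1-e^{-Nq})(1-e^{-w})$. As $|\Delta\setminus F|\le e^{-w}|\mathbb B|$, the average of $f$ on $\Delta$ is at least $X/(X+e^{-w})\ge X$. ∎

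**Theorem 3.** *For all $d\ge2$, $n\ge1$ and $0<\eta\le1/2$,*

$$L_d(n,\eta)\asymp T:=\min\{1,\ n\eta,\ \sigma A^2,\ d\tau\}.$$

*The lower bound holds with congruent balls and with $f$ the indicator of the complement of a ball.*

*Proof.* **Upper bound.** The bounds $1$ and $n\eta$ are immediate. It suffices to prove the bound $C\sigma a^2$, where $a=\min\{A,d\}$. Indeed, $\sigma d^2=d\tau$ when $d\le\Lambda$, and $\tau\ge e^{-2}$ otherwise.

Rescale so that $|\Delta|=|\mathbb B|$, and set aside the balls of radius below $1-a/d$. There are none if $a=d$. Otherwise they carry a total loss of at most $n\eta e^{-A}|\Delta|\le\sigma|\Delta|$.

Let $\mathcal J$ be any nonempty subfamily of the remaining balls. Put $\lambda=a/(a+1)$, and write $\lambda B_j$ for the concentric dilate of $B_j$. For $j\in\mathcal J$, let $P_j$ be the private part of $B_j$ within $\mathcal J$, and let

$$Z_j=\{z\in\lambda B_j:\ r_j-\|z-c_j\|>r_i-\|z-c_i\|\text{ for all }i\in\mathcal J\setminus\{j\}\}.$$

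These sets are disjoint. If $z\in\lambda B_j\setminus Z_j$, then the ball $B(z,r_j-\|z-c_j\|)$ lies in another ball of $\mathcal J$, and so misses $P_j$. Lemma 1 therefore applies to $B_j$. With $q_j=|Z_j|/|\lambda B_j|$, it gives

$$|P_j|\lesssim a\,q_j\psi(q_j)|B_j|.$$

Let $V=\bigcup_{j\in\mathcal J}\lambda B_j$. Then $V+(1-\lambda)(1-a/d)\mathbb B\subseteq\Delta$. By the Brunn–Minkowski inequality,

$$(|V|/|\mathbb B|)^{1/d}\le1-(1-\lambda)(1-a/d)=\lambda(1+1/d).$$

Hence $\sum_{j\in\mathcal J}q_j|B_j|\le\lambda^{-d}|V|\le e|\Delta|$. Writing $M=\sum_{j\in\mathcal J}|B_j|/|\Delta|$, we conclude that some $j$ has $q_j\le e/M$.

Put $M_0=5\sigma/\eta$. By (2), $M_0>e$, $\log M_0\asymp\Lambda$ and $M_0^{-2/(d-1)}\asymp\tau$. Thus $\psi(e/M_0)\asymp\sigma$. The selected ball therefore satisfies $\int_{P_j}f\le g(M)|B_j|$, where

$$g(M)=\begin{cases}\eta,&M\le M_0,\\[2pt] \min\big\{\eta,\ Ca\sigma M^{-1}(M_0/M)^{2/(d-1)}\big\},&M>M_0.\end{cases}$$

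Delete this ball and repeat until none is left. The deleted private parts partition the union of the family. Each deletion lowers $M$ by $|B_j|/|\Delta|$, and initially $M\le n$. Since $g$ is nonincreasing,

$$\frac1{|\Delta|}\int_\Delta f\le\sigma+\int_0^ng(M)\,dM\le6\sigma+Ca\sigma\min\Big\{\log^+\frac n{M_0},\ \frac{d-1}2\Big\}\lesssim\sigma a^2.$$

**Lower bound.** For $n=1$, let the failures fill an outer shell of relative volume $\eta$. For $n\ge2$, set

$$b=\max\{1,\min\{A/3,k\}\},\qquad N=\min\{n,\lceil e^{3b}\sigma/\eta\rceil\},\qquad q=1/N=G(t).$$

Then $b\le k$, and $N\ge2$ by (2). We have $T\lesssim\sigma b^2$, because $\sigma k^2=k\tau\gtrsim\min\{1,d\tau\}$. Moreover $N\le2e^{3k}\eta^{-(d-1)/(d+1)}$, so $\psi(q)\gtrsim\sigma$. Lemma 6(a) gives $t\beta\lesssim1/\sigma$, where $\beta=\beta(t)$.

Take $w=c_0T$ and $\alpha=2\beta w/(db)$, for a sufficiently small absolute constant $c_0$. Then

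$$\frac{4\alpha d}\beta\le8w\le1,\qquad \alpha td=\frac{2t\beta w}b\le\frac b2\le\frac d2,\qquad \frac{\beta\sinh(w/d)}\alpha\le b.$$

So Lemma 2 applies, and (3) is at most $18we^{2b}/N$.

If $b=1$ and $N=n$, this is at most $Cc_0\eta$, since $T\le n\eta$. In every other case $N\ge e^{3b}\sigma/(2\eta)$, because $b>1$ implies $n\eta/\sigma=e^A-e\ge e^{3b}/2$. Then (3) is at most $Cc_0\eta b^2e^{-b}$.

For small $c_0$ the balls are therefore $\eta$-certified. The average loss on their union is at least $(1-e^{-1})(1-e^{-w})\gtrsim T$. ∎

The two logarithmic factors in $\sigma A^2$ have different origins in the example. One is the logarithm of the ratio between the volume of the union and that of one ball. The other is the logarithm of the number of balls that may share a failure point.

### 3.3 Locating the Threshold

In high dimension, Theorem 3 places the transition at $\log(n\eta)\asymp\sqrt\Lambda$. For verification at a common radius we can describe it exactly.

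**Theorem 4.** *Suppose that $\eta\to0$, $d/\Lambda\to\infty$ and $\log(n\eta)/\sqrt\Lambda\to\theta\in[0,\infty)$. Then*

$$L_d^{\rm eq}(n,\eta)\longrightarrow1-e^{-\theta^2/8}.$$

*Proof.* Write $\Gamma=\log(n\eta)$.

**Lower bound.** We may assume $\theta>0$. Fix $0<w<\theta^2/8$, and apply Lemma 2 with $N=n$, $q=\Lambda/n$ and $\alpha=\Gamma/(2dt)$. Lemma 6(d) gives $t\beta\sim2\Lambda$, so both $\alpha t$ and $4\alpha d/\beta$ tend to zero. The bound (3) equals

$$n^{-1}\exp\Big(\Big(\frac\theta2+\frac{4w}\theta+o(1)\Big)\sqrt\Lambda\Big),$$

which is eventually below $\eta$. The average loss on the union is at least $(1-e^{-\Lambda})(1-e^{-w})$. Let $w\uparrow\theta^2/8$.

**Upper bound.** Take certified unit balls with distinct centres. Write $|\Delta|=e^a|\mathbb B|$, and let $\bar f$ be the average of $f$ on $\Delta$. Fix $\epsilon>0$. If $a>\Gamma+\epsilon\sqrt\Lambda$, the union bound gives $\bar f\le e^{-\epsilon\sqrt\Lambda}$. Otherwise put

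$$b=\Gamma-a+2\epsilon\sqrt\Lambda,\qquad \gamma=\frac{b+\epsilon\sqrt\Lambda}{4\Lambda},\qquad \nu=(1-\gamma)d.$$

Then $b>0$, and $\gamma\sqrt\Lambda$ is bounded away from zero and infinity. In particular $\gamma\to0$ and $\gamma d\to\infty$. Let $I=\int\|u-v\|^{-\nu}d\mu(v)$, which is finite and independent of the unit vector $u$. We estimate the energy

$$\mathcal E=\frac1{I|\mathbb B|^2}\int_\Delta\int_\Delta\frac{1-f(x')}{\|x-x'\|^{\nu}}\,dx'\,dx$$

from both sides, using the identity

$$\|su-s'v\|^2=(s-s')^2+ss'\|u-v\|^2.\tag{4}$$

*Step 1: the energy from above.* By Riesz's inequality, we may replace the two factors $1_\Delta$ and $(1-f)1_\Delta$ by concentric balls of volumes $e^a|\mathbb B|$ and $(1-\bar f)e^a|\mathbb B|$. Dropping $(s-s')^2$ in (4) and integrating radially gives

$$\mathcal E\le\Big(\frac2{1+\gamma}\Big)^2\big(e^{2a}(1-\bar f)\big)^{(1+\gamma)/2}\le4e^{a(1+\gamma)}\sqrt{1-\bar f}.\tag{5}$$

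*Step 2: an estimate on the sphere.* Let $Q$ be the law with density $I^{-1}\|u-v\|^{-\nu}$ relative to $\mu\otimes\mu$. Under $Q$, the variable $\|u-v\|^2/4$ is independent of $u$ and has the Beta$(\frac{\gamma d-1}2,\frac{d-1}2)$ distribution. Hence $\|u-v\|^2/(4\gamma)\to1$ in probability.

We claim that, uniformly over $[0,1]$-valued functions $\chi,g$ with $\int g\,d\mu\le\eta$,

$$\int\chi(u)g(v)\,dQ\le o(1)\int\chi\,d\mu+\eta e^{-b}.\tag{6}$$

Let $G(t_0)=\eta$ and $G(t_1)=\eta e^{-b}$. Choose a set $H$ of measure $\eta e^{-b}$ on which $\mathbb E_Q[g(v)\mid u]$ is largest. By the Baernstein–Taylor inequality, the average of this function on $H$ is at most

$$\zeta=Q(v_1\ge t_0\mid u_1\ge t_1).$$

The function is therefore at most $\zeta$ outside $H$, and (6) follows once $\zeta\to0$.

Let $\beta=\beta(t_0)$. By Lemma 6(d), $\beta t_0\sim2\Lambda$ and $\beta^2\sim2d\Lambda$. Conditionally on $u_1\ge t_1$, Lemma 6(b) shows that $\beta(u_1-t_0)\ge b+x$ has probability at most $2e^{-x}$.

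Write $v=u\cos\phi+\xi\sin\phi$, where $\xi$ is a uniform unit vector orthogonal to $u$. Then $\mathbb E[\xi_1^2\mid u]\le1/(d-1)$ and $1-\cos\phi=(2+o_P(1))\gamma$. Consequently

$$\beta(v_1-t_0)\le b+O_P(1)-(4+o_P(1))\gamma\Lambda+O_P(\sqrt{\gamma\Lambda})=-(\epsilon+o_P(1))\sqrt\Lambda.$$

Thus $\zeta\to0$, which proves (6).

*Step 3: the energy from below.* Let $W_j\subseteq B_j$ consist of the points of $\Delta$ whose nearest centre is $c_j$. These sets partition $\Delta$ up to a null set. Call $-d\log\|x-c_j\|$ the depth of $x$ in $B_j$, and let $Y$ be the depth of a uniform point of $\Delta$ in its nearest ball. Then

$$e^{-y}\le\mathbb P(Y\ge y)\le\big(1-(1-e^{-y/d})e^{-a/d}\big)^d.$$

The first inequality holds because $W_j$ is star-shaped about $c_j$. The second is Brunn–Minkowski. As $a=o(d)$, the variable $Y$ converges in law to a standard exponential.

Fix $K>0$. In $\mathcal E$, keep only the pairs $x=c_j+su\in W_j$ and $x'=c_j+s'v\in B_j$ whose depths in $B_j$ are both at most $K$. By (4), the kernel for such a pair is

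$$(ss')^{-\nu/2}\,\|u-v\|^{-\nu}\Big(1+\frac{(s-s')^2}{ss'\|u-v\|^2}\Big)^{-\nu/2}.$$

The last factor is at most one. It tends to one in $Q$-probability, uniformly in $s$ and $s'$, because $|s-s'|\le K/d$ and $\gamma d\to\infty$. The term $1$ in the numerator of $\mathcal E$ therefore contributes

$$e^a\Big(\Big(\int_0^Ke^{-y/2}dy\Big)^2+o(1)\Big).$$

To handle the term $f$, let $\chi_j$ and $g_j$ be the radial averages of $1_{W_j}$ and $f$ over $B_j$, taken with the density $d\,s^{d-1}$. Then $\sum_j\int\chi_j\,d\mu=e^a$ and $\int g_j\,d\mu\le\eta$. By (6), this term subtracts at most

$$e^K\sum_j\int\chi_j(u)g_j(v)\,dQ\le e^K\big(o(e^a)+n\eta e^{-b}\big)=o(e^a).$$

Comparing with (5) yields

$$\sqrt{1-\bar f}\ge\big((1-e^{-K/2})^2-o(1)\big)e^{-a\gamma}.$$

Finally,

$$2a\gamma=\frac{a(\Gamma+3\epsilon\sqrt\Lambda-a)}{2\Lambda}\le\frac{(\theta+3\epsilon)^2}8+o(1).$$

Letting $K\to\infty$ and $\epsilon\to0$ completes the proof. ∎

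Theorem 4 shows that the example of Lemma 2 is asymptotically the worst of all arrangements of congruent balls and all failure sets.

### 3.4 The Optimal PAC Bound

As in [1], we take $\Delta$ to be independent of the test sample and $p_\Delta$ to be known. The distribution must also be tied to the measure used by the verifier, since otherwise it could concentrate on the tolerated failures.

We call an instance *admissible* if $\Delta$ is a union of at most $n$ $\eta$-certified balls, has probability $p_\Delta$, and the input is uniform conditionally on lying in $\Delta$.

**Theorem 5.** *Fix $d,n,\eta,p_\Delta,m$ and $0<\delta\le1/8$. Put*

$$\bar R=1-p_\Delta\big(1-L_d(n,\eta)\big),\qquad s=\min\Big\{\bar R,\sqrt{\frac{2\bar R\log(1/\delta)}m}\Big\}.$$

1. *Every admissible instance satisfies $\mathbb P(R\le\hat R+s)\ge1-\delta$.*
2. *Let $U$ be any function of the balls and the $m$ observed losses such that $\mathbb P(R\le U)\ge1-\delta$ in every admissible instance. Then some admissible instance, with a ReLU classifier, the 0–1 loss and noiseless labels, has $\mathbb P(U\ge R+cs)\ge1/2$.*

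*Proof.* Admissibility gives $R\le\bar R$, so the first claim follows from (1).

For the second, take the balls and the open failure set $F$ from Theorem 3. Spread the remaining mass $1-p_\Delta$ uniformly over a cube in $F\setminus\Delta$, and give every input the same label. Then $F$ has probability $\pi\gtrsim\bar R$.

Every value in $(0,\pi)$ is the probability of a finite union of open boxes inside $F$. Such a union is the positivity set of a maximum of minima of affine functions. It is therefore the failure set of a ReLU classifier, and all the certificates hold for this classifier. Choose two such classifiers, with errors

$$R_0=\frac\pi4,\qquad R_1=\frac{(1+\epsilon)\pi}4,\qquad\text{where }\ \epsilon=\frac12\min\Big\{1,\sqrt{\frac{\log(1/\delta)}{m\pi}}\Big\}.$$

The relative entropy between the laws of their loss sequences is at most

$$\frac{m(R_1-R_0)^2}{R_1(1-R_1)}\le\frac18\log\frac1\delta.$$

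The event $U<R_1$ has probability at most $\delta$ in the second instance. If it had probability at least $1/2$ in the first, data processing would make the relative entropy at least $\frac12\log(1/\delta)-\log2\ge\frac16\log(1/\delta)$, a contradiction. So in the first instance $U\ge R_1\ge R_0+cs$ with probability at least $1/2$. ∎

Exact verification corresponds to zero leakage. Up to constants, probabilistic certificates covering mass $p_\Delta$ thus give the same margin as exact verification of mass $p_\Delta(1-L_d(n,\eta))$. If the conditional density on $\Delta$ is only known to be at most $K$ times the uniform density, the first claim holds with $KL_d(n,\eta)$ in place of $L_d(n,\eta)$.

### 3.5 Evaluation of Results

Table 1 lists the main regimes of Theorem 3.

*Table 1: The leakage up to absolute constants, with $\Lambda=\log(e/\eta)$.*

| Dimension | Number of certificates | Leakage |
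|---|---|---|
| any | $n\le\sigma/\eta$ | $n\eta$ |
| $d\ge\Lambda$ | $n\asymp1/\eta$ | $\log^2(e+\Lambda)/\Lambda$ |
| $d\ge\Lambda$ | $n\ge\eta^{-1}e^{\sqrt\Lambda}$ | $1$ |
| any | unlimited | $\min\{1,d\eta^{2/(d+1)}\}$ |

By the last row, keeping the leakage below a small constant for arbitrarily many certificates requires $\eta=\Theta(1/d)^{(d+1)/2}$.

The advantage over the union bound depends on the shape of the regions. For $n\le2d$, translate a unit cube by $n$ of the vectors $\pm\eta e_i$, and let the network fail outside the original cube. Each translate is $\eta$-certified and the protruding parts are disjoint. So $\ell_\infty$ balls can leak at least $n\eta/(1+n\eta)$. At the level $\eta=10^{-4}$ reported in [2], with $d=3072$ and $n=6144$, this is 38% of the certified region.

## 4 Conclusion

We have determined how far probabilistic certificates on Euclidean balls can replace exact verification in a PAC bound. They contribute an effective verified mass of $p_\Delta(1-L_d(n,\eta))$. No other use of the same certificates and test losses improves the worst-case margin by more than a constant factor. In high dimension, $n$ certificates guarantee a small leakage only if each has level at most $n^{-1+o(1)}$.

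### 4.1 Future Work

Theorem 3 allows arbitrary radii, whereas Theorem 4 assumes a common one. We do not know whether the constant $1/8$ persists for unequal radii.

Our lower bounds choose the centres adversarially, and apply to methods that see the network only through certificates and test losses. Smaller margins may be possible for centres sampled from a regular distribution, or for verifiers that also report where the tolerated failures lie.

## 5 Appendix

### 5.1 Classical Inequalities

- **Brunn–Minkowski** [13]. Nonempty compact sets $X,Y\subset\mathbb R^d$ satisfy $|X+Y|^{1/d}\ge|X|^{1/d}+|Y|^{1/d}$.
- **Lévy–Schmidt** [14]. Among Borel subsets of the sphere of a given positive measure, a cap minimises the measure of the geodesic $\rho$-neighbourhood, for every $\rho>0$.
- **Riesz** [12, Theorem 3.7]. For $\nu>0$ and sets $X,Y$ of finite volume, $\int_X\int_Y\|x-x'\|^{-\nu}\,dx'\,dx$ does not decrease when $X$ and $Y$ are replaced by concentric balls of the same volumes.
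- **Baernstein–Taylor** [15]. The same statement holds on the sphere, with concentric caps.

In the last two statements, one of the sets may be replaced by a $[0,1]$-valued function, with its integral in the role of the volume. The double integral is linear in that function, so among functions with the same integral it is maximised by an indicator.

### 5.2 Supporting Lemmas

**Lemma 6.** *Let $0\le t<1$, $q=G(t)$ and $\beta=\beta(t)$.*

*(a) $t\beta\lesssim1/\psi(q)$.*

*(b) $G(z)\le2qe^{-\beta(z-t)}$ for every real $z$.*

*(c) If the open geodesic $\rho$-neighbourhood of a Borel set $\Sigma$ has measure at most $q$, then $\mu(\Sigma)\le q\exp\big(-c\rho\sqrt{d/\psi(q)}\big)$.*

*(d) If $q\to0$ and $\log(1/q)=o(d)$, then $dt^2\sim2\log(1/q)$ and $\beta\sim dt$.*

*Proof.* We have $G(t)=c_d\int_t^1(1-v^2)^{(d-3)/2}dv$ with $c_d\asymp\sqrt d$. The substitution $1-v^2=(1-t^2)e^{-2y/(d-1)}$ gives

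$$G(t)=\frac{c_d}{d-1}(1-t^2)^{\frac{d-1}2}J(t),\qquad \beta(t)=\frac{d-1}{(1-t^2)J(t)},\qquad J(t)=\int_0^\infty\frac{e^{-y}}{v}\,dy.$$

Since $v^2\asymp t^2+\min\{1,y/d\}$, we get $J(t)\asymp(t+d^{-1/2})^{-1}$. Therefore

$$q\asymp\frac{(1-t^2)^{(d-1)/2}}{1+t\sqrt d},\qquad \beta\asymp\frac{\sqrt d\,(1+t\sqrt d)}{1-t^2}.\tag{7}$$

The first relation gives $q^{2/(d-1)}\asymp1-t^2$. Taking its logarithm, and treating $t\le1/2$ and $t>1/2$ separately, gives $\min\{d,\log(e/q)\}\asymp1+dt^2$. Hence

$$\psi(q)\asymp\frac{1-t^2}{1+dt^2},\qquad (1-t^2)\beta^2\asymp\frac d{\psi(q)}.$$

Together with (7), this proves (a).

For fixed $y$, the quantity $v$ increases with $t$, so $J$ decreases. Thus both $\beta(t)$ and $\beta(t)\sqrt{1-t^2}$ increase on $[0,1)$. The first fact makes $\log G$ concave there, which gives (b) for $z\ge0$, even without the factor $2$. For $z<0$, use $G(z)\le2G(0)$.

For (c), assume $\mu(\Sigma)>0$. By Lévy–Schmidt, a cap of measure $\mu(\Sigma)$ has angular radius at most $\arccos t-\rho$. For $0<\phi\le\arccos t$,

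$$\frac{d}{d\phi}\log G(\cos\phi)=\beta(\cos\phi)\sin\phi\ge\beta\sqrt{1-t^2}\ge c\sqrt{d/\psi(q)}.$$

Integrating over the last interval of length $\rho$ proves (c).

Under the hypotheses of (d), $1+dt^2\asymp\log(e/q)$, so $t\to0$ and $dt^2\to\infty$. Taking logarithms in (7) gives $dt^2\sim2\log(1/q)$. Finally, $t/v\le1$ and $t/v\to1$ for each $y$. Dominated convergence gives $tJ(t)\to1$, and so $\beta\sim dt$. ∎
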